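# A Differentially Private Multiparty Classification Algorithm That Is Near-Optimal for All Convex Losses at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Rajkumar and Agarwal [1] showed that parties holding disjoint parts of a data set can privately learn a classifier whose excess risk does not depend on how the data are divided. Their theorem, like the sharper bounds proved since, concerns a single loss function fixed before training. We show that the loss can be chosen after training, at no worst-case cost beyond logarithmic factors. We give a polynomial-time protocol, based on secure summation, whose whole transcript is $(\epsilon,\delta)$-differentially private. With high probability, for every convex $L$-Lipschitz loss and every norm bound $B$ simultaneously, the transcript yields a predictor with excess risk

$$\tilde O\Big(LB\Big(\frac1{\sqrt N}+\min\Big\{\frac{\sqrt d}{N\epsilon},\frac1{\sqrt{N\epsilon}}\Big\}\Big)\Big)$$

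over linear classifiers of norm at most $B$. This is the minimax rate for a single loss. Our predictors are nonlinear, and we prove that this is necessary: at accuracy $\tau$, returning linear classifiers for all losses multiplies the sample cost of privacy by $\tilde\Omega(1/\tau)$.

## 1 Introduction

When several hospitals or banks train a classifier on their combined records, they seldom agree on how errors should be charged. One may want logistic scores, another a large-margin rule, and a third may weigh false negatives heavily. Without privacy constraints one retrains for each purpose. Under differential privacy, every retraining consumes part of a finite budget.

Rajkumar and Agarwal [1] gave a multiparty gradient method whose generalization bound, unlike that of Pathak et al. [2], is independent of the number of parties and of their shares of the data. The bound holds for one smooth loss, with regularization tuned to the norm of the comparator. Later work found the optimal rate for one convex Lipschitz loss [6, 7, 8]. For many losses the known bounds are polynomially worse [9].

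In this paper we remove this dependence on the loss. Our protocol is given no loss, norm bound or step size. It learns probability forecasts from which a predictor for any convex loss can later be computed, with no further access to the data. All these predictors simultaneously attain the single-loss minimax rate up to logarithmic factors, for any number of parties. We also show that no method returning linear classifiers can do this.

**Organization of the paper.** Section 2 gives the setting and earlier results, and Section 3 develops the algorithm. Sections 4 and 5 state its privacy and generalization guarantees. Section 6 gives lower bounds. The proofs are in the appendix.

## 2 Preliminaries and Background

### 2.1 Differential Privacy

**Definition.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if, for all data sets $D,D'$ differing in one example and all events $E$,

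$$\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta .$$

This is the standard definition, used in [4]–[9]. The variant in [1] is stronger, since it asks for one exceptional set that serves all neighbors of $D$.

Throughout, $0<\epsilon\le1$, $0<\delta,\delta'\le1/2$, $N\ge2$ and $N\epsilon\ge1$. The letter $C$ and the symbols $\lesssim,\gtrsim$ refer to absolute constants. The notations $\tilde O,\tilde\Omega$ hide logarithmic factors.

### 2.2 Differential Privacy in Machine Learning

The data are $N$ iid examples from a distribution $\mathcal Q$ on $\{x\in\mathbb R^d:\|x\|\le1\}\times\{\pm1\}$. We write $\bar y=(1+y)/2$.

A loss $\ell(z,y)$ is *$(L,B)$-admissible* if both functions $\ell(\cdot,\pm1)$ are convex and $L$-Lipschitz on $[-B,B]$. Examples are the margin losses $\phi(yz)$ with $\phi$ the hinge, logistic, squared or exponential loss, and their cost-weighted versions. The excess risk of a predictor $f$ is

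$$\mathcal E_{\ell,B}(f)=\mathbf E\,\ell(f(x),y)-\min_{\|w_0\|\le B}\mathbf E\,\ell(w_0^\top x,y).$$

For one margin loss with $|\phi'|\le1$ and $0\le\phi''\le c$, Theorem 5.3 of [1] shows that a Gaussian form of objective perturbation [3] reaches excess risk $\tau$ with

$$N=\tilde O\Big(\frac{B^2}{\tau^2}+\frac{cB^2}{\tau\epsilon}+\frac{Bd}{\tau\epsilon}\Big).\tag{1}$$

### 2.3 Multiparty Classification

The examples are divided among $K$ parties, and $N$ is public. In each round a third party broadcasts a message, every party submits a real vector, and the third party learns only the sum. As in [1], we treat this secure summation as an ideal primitive. We require privacy of everything the third party sees, even if it colludes with up to $K/2$ of the parties.

### 2.4 Related Work

**One loss.** The bound (1) was sharpened in [4]–[8]. For $L=B=1$, the optimal sample size is, up to logarithms,

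$$\frac1{\tau^2}+\frac{\min\{\sqrt d,1/\tau\}}{\tau\epsilon}.\tag{2}$$

Arora et al. [8] also adapt to an unknown $B$ by private model selection. Watkins and Arora [10] study the privacy of gradient descent on a perturbed objective. Chen et al. [11] use nonlinear predictors for dimension-free private regression.

**Many losses.** Training for $F$ losses by composition multiplies the second term of (2) by $\sqrt F$. The closest earlier work is that of Ullman [9], who uses private multiplicative weights to solve $F$ such empirical problems over a finite universe $\mathcal X$. His method needs

$$\tilde O\Big(\frac{\sqrt{\log|\mathcal X|}\,\big(\min\{\sqrt d,1/\tau\}+\log F\big)}{\tau^2\epsilon}\Big)$$

examples and time polynomial in $|\mathcal X|$. For the discretized unit ball, $\log|\mathcal X|$ is about $d$.

**Ideas we use.** A forecast that serves many losses is an *omnipredictor*, a notion due to Gopalan et al. [12]. Bounding its risk by correlations with the residual follows [13], and calibration against thresholds of the forecast follows [14]. Efficient omnipredictors for matching losses are given in [15]. These results are not private.

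Our forecasting rule is in the style of Foster's calibration argument [16] and of defensive forecasting [17]. For privacy we combine tree aggregation [18, 19], restarts [20] and random participation [21, 22]. The second lower bound uses fingerprinting and its composition with reconstruction [23, 24].

## 3 A New Algorithm for Differentially Private Multiparty Classification

### 3.1 Basic Idea

Let $G+1$ be the least power of two exceeding $N$, and let $\Lambda=\lceil\log_2(4N)\rceil$. A *forecast* is a distribution $\lambda$ on the grid $p_i=i/G$, $0\le i\le G$, whose points are candidate values of $\Pr[y=1]$.

The state of the algorithm is an array $S$ with rows $S_\theta=(S^0_\theta,S^1_\theta)\in\mathbb R\times\mathbb R^d$, for $0\le\theta\le G$. Put $\omega_\theta=1/\min\{\theta+1,G-\theta\}$ for $\theta<G$, and $\omega_G=1$. Then $\Omega=\sum_\theta\omega_\theta\le3\Lambda$. Define a potential and a norm by

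$$\Phi(S)=\|S\|_\Phi^2=\Big(\sum_\theta|S^0_\theta|^\Lambda\Big)^{2/\Lambda}+\frac1\Omega\sum_\theta\omega_\theta\|S^1_\theta\|^2 .$$

Let $E_i(x)$ be the array whose row $\theta$ is $\mathbf 1\{i\le\theta\}(1,x)$. Since $(G+1)^{1/\Lambda}\le2$, we have $\|E_i(x)\|_\Phi\le3$.

---

**Procedure 1** Forecast $\lambda(S,x)$

1. Compute $h_i=\langle\nabla\Phi(S),E_i(x)\rangle$ for $0\le i\le G$.
2. If $h_0\le0$, put all mass on index $0$. If every $h_i>0$, put all mass on index $G$.
3. Otherwise let $i+1$ be the first index with $h_{i+1}\le0$. Return the distribution on $\{i,i+1\}$ with $\lambda_ih_i+\lambda_{i+1}h_{i+1}=0$.

---

The *residual* of an example, and its mean, are

$$R(S;x,y)=\sum_i\lambda_i(S,x)(\bar y-p_i)E_i(x),\qquad V(S)=\mathbf E_{\mathcal Q}R(S;x,y).$$

We have $\|R\|_\Phi\le3$. For either label,

$$\langle\nabla\Phi(S),R(S;x,y)\rangle\le\max_i|h_i|/G.\tag{3}$$

Indeed, the left side is nonpositive in step 2 and equals $-\lambda_{i+1}h_{i+1}/G$ in step 3. So if $S$ is the running sum of the residuals, it grows slowly and the average residual is small.

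Suppose training produces states $S_1,\dots,S_T$. A user who later chooses $\ell$ and $B$ takes any minimizers

$$z_i\in\arg\min_{|z|\le B}\ p_i\,\ell(z,1)+(1-p_i)\,\ell(z,-1)$$

and predicts with

$$f_{\ell,B}(x)=\frac1T\sum_{t=1}^T\sum_i\lambda_i(S_t,x)\,z_i.\tag{4}$$

For the logistic loss, for example, $z_i$ is the log-odds of $p_i$ clipped to $[-B,B]$. The single array $\bar V=\frac1T\sum_tV(S_t)$ controls all these predictors.

**Proposition 3.1.** For any $S_1,\dots,S_T$ and any $(L,B)$-admissible $\ell$,

$$\mathcal E_{\ell,B}(f_{\ell,B})\le(22+6\Lambda)\,LB\,\|\bar V\|_\Phi .$$

**Why two different norms?** The proof bounds the excess loss by $(\bar y-p_i)(\gamma_i+\alpha_iw_0^\top x)$. The coefficients $\gamma_i$ can jump anywhere, so the scalar column needs what is essentially a maximum norm. Convexity forces the $\alpha_i$ to vary slowly, at a rate $O(L\omega_i)$ whatever the loss. One Euclidean norm therefore suffices for the feature columns. Its square has a linear gradient, so Gaussian noise affects each $h_i$ by an amount independent of $d$.

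### 3.2 Privacy Considerations: Attempt 1

One example can change every row of $S$, so the parties use a dyadic encoding. For each dyadic interval $I\subseteq\{0,\dots,G\}$, let

$$\hat R_I=\sum_{i\in I}\lambda_i(\bar y-p_i)(1,x).$$

There are at most $\Lambda$ dyadic levels, so $\|\hat R\|_2^2\le2\Lambda$ for every $S$. Let $\mathcal P$ be the linear map that forms row $\theta$ by adding the entries for the at most $\Lambda$ intervals in the binary decomposition of $\{0,\dots,\theta\}$. Then $\mathcal P\hat R=R$.

One could now release running sums of the $\hat R$ through one binary tree over time. Informally, every forecast then sees noise of order $1/\epsilon$, and the potential argument gives the rate $1/\sqrt{N\epsilon}$. This misses the better rate $\sqrt d/(N\epsilon)$ when $d<N\epsilon$.

### 3.3 Privacy Considerations: Attempt 2

We instead use about $1/\epsilon^2$ trees, each with noise independent of $\epsilon$, and hide the round in which each example is used. The noise left by completed trees is a random walk, which the potential argument can absorb.

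There are $M=\lceil\epsilon^{-2}\rceil$ epochs of $H$ rounds, where $H\ge1$ is the least power of two with $T=MH\ge N$. For a round $t=(e-1)H+j$ with $1\le j\le H$, let

$$J_t=\{t-2^\nu+1,\dots,t\},$$

where $2^\nu$ is the largest power of two dividing $j$. These windows have two properties.

- Round $t$ lies in at most $\Lambda$ windows $J_u$. All of them have $u\ge t$, with $u$ in the same epoch.
- The set $\{1,\dots,t-1\}$ is the disjoint union of the completed epochs $J_H,\dots,J_{(e-1)H}$ and at most $\Lambda$ windows of the current epoch, given by the binary expansion of $j-1$. Let $\mathcal C_t$ be the set of indices of all these windows.

Set $\kappa=2+\ln(1/\delta)$ and $\sigma=16\Lambda\kappa$.

---

**Algorithm 2** Third Party's Functionality

**for** $t=1,\dots,T$:

1. Broadcast $S_t=\mathcal P\big(\sum_{u\in\mathcal C_t}O_u\big)$.
2. Receive the secure sum $O_t$ of the parties' submissions.

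**return** $S_1,\dots,S_T$.

---

**Procedure 3** Individual Party's Functionality

At the start, draw for each local example $n$ a secret slot $t_n$, independently and uniformly from $\{1,\dots,2T\}$. In round $t$:

1. For each local $n$ with $t_n=t$, compute and store $\hat R_n=\hat R(S_t;x_n,y_n)$.
2. Submit the sum of the local $\hat R_n$ with $t_n\in J_t$, plus fresh noise $\mathcal N(0,(\sigma^2/K)I)$.

---

Examples with $t_n>T$ are not used. There are $O(N+\epsilon^{-2})$ rounds, with messages of $O(Nd)$ numbers. The distribution of the output depends neither on $K$ nor on the division of the data.

## 4 Privacy Analysis

The privacy proof in [1] analyzes the exact minimizer of a perturbed objective. The following result covers all the messages of our protocol.

**Theorem 4.1.** Consider a coalition of the third party and at most $K/2$ parties. Its entire view is $(\epsilon,\delta)$-differentially private with respect to the examples of the other parties. This remains true if the coalition chooses the broadcasts $S_t$ adversarially.

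The proof writes the likelihood ratio as an average of martingale differences over the epochs. The predictors (4) are computed from the output alone, so any number of them can be published under the same guarantee.

## 5 Generalization Analysis

Assume now that everyone follows the protocol. Let $r_k$ be the minimum of $\mathbf E\|x-\Pi x\|$ over orthogonal projections $\Pi$ of rank $k$, and define

$$\rho=\frac1{\sqrt N}+\min_{0\le k\le d}\Big(\frac{\sqrt{k+1}}{N\epsilon}+\sqrt{\frac{r_k}{N\epsilon}}\Big).$$

Taking $k=d$ and $k=0$ gives

$$\rho\le\frac1{\sqrt N}+2\min\Big\{\frac{\sqrt d}{N\epsilon},\frac1{\sqrt{N\epsilon}}\Big\}.$$

**Theorem 5.1.** With probability at least $1-\delta'$ over the data and the protocol,

$$\|\bar V\|_\Phi\le C\log(1/\delta)\log^3(N/\delta')\,\rho .$$

This event does not refer to a loss. Combining it with Proposition 3.1 gives our main result.

**Theorem 5.2.** With probability at least $1-\delta'$, simultaneously for all $L,B>0$ and all $(L,B)$-admissible losses $\ell$,

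$$\mathcal E_{\ell,B}(f_{\ell,B})\le C\log(1/\delta)\log^4(N/\delta')\,LB\,\rho .$$

In particular, excess risk $\tau$ for all $(L,B)$-admissible losses at once is reached with

$$N=\tilde O\Big(\frac{L^2B^2}{\tau^2}+\frac{LB}{\tau\epsilon}\min\Big\{\sqrt d,\frac{LB}\tau\Big\}\Big).$$

**Comparison with the bounds of [1], [8] and [9].** The table lists the $\epsilon$-dependent part of the sample size. It takes $L=B=1$, omits logarithms, and writes $d_\tau=\min\{d,1/\tau^2\}$.

| Result | Losses served | Cost of privacy |
|---|---|---|
| Rajkumar and Agarwal [1] | one smooth loss | $(d+c)/(\tau\epsilon)$ |
| Optimal single-loss methods [7, 8] | one loss | $\sqrt{d_\tau}/(\tau\epsilon)$ |
| The same, with composition | $F$ losses | $\sqrt{Fd_\tau}/(\tau\epsilon)$ |
| Ullman [9], exponential time | $F$ losses | $\sqrt d\,(\sqrt{d_\tau}+\log F)/(\tau^2\epsilon)$ |
| Any linear output (Theorem 6.2) | all losses | at least $\sqrt{d_\tau}/(\tau^2\epsilon)$ |
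| **Theorem 5.2** | **all losses** | $\sqrt{d_\tau}/(\tau\epsilon)$ |

The gain over [1] for a single loss was already known. What is new is that one private transcript achieves it for all losses and all norm bounds.

For one loss fixed in advance, specialized methods have smaller logarithmic factors. If that loss is smooth and nonnegative, [8] also obtains a dimension-free privacy term of order $(N\epsilon)^{-2/3}$, which Theorem 5.2 does not give.

## 6 Lower Bounds

Both bounds hold even for a trusted curator. We take $L=B=1$, since other values follow by scaling. The first bound adapts the constructions of [7, 8] to arbitrary predictors. It shows that the sample size in Theorem 5.2 is optimal up to logarithms.

**Theorem 6.1.** Let $\tau\le1/9$ and $\delta\le\epsilon$. There is one convex 1-Lipschitz margin loss with the following property. Any $(\epsilon,\delta)$-private learner, linear or not, that has excess risk at most $\tau$ with probability at least $3/4$ for every $\mathcal Q$ needs

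$$N\gtrsim\frac1{\tau^2}+\frac{\min\{\sqrt d,1/\tau\}}{\tau\epsilon}.$$

The second bound shows that nonlinear predictors are necessary. It applies to retraining, to the method of [9], and to fitting linear classifiers on private synthetic data.

**Theorem 6.2.** Let $\tau$ be smaller than an absolute constant, $d\ge4\log_2(1/\tau)$ and $\delta\le\epsilon\tau^2$. Suppose an $(\epsilon,\delta)$-private algorithm outputs a vector $w_\phi\in\mathbb R^d$, of any norm, for every convex 1-Lipschitz margin loss $\phi$. Suppose that for every $\mathcal Q$ and every $\phi$, the predictor $x\mapsto w_\phi^\top x$ has excess risk at most $\tau$ with probability at least $3/4$. Then

$$N\gtrsim\frac{\min\{\sqrt d,1/\tau\}}{\tau^2\epsilon\,\log^{18}(1/\tau)}.$$

In the proof, the choice of loss steers a few coordinates of $w_\phi$. The remaining coordinates are then forced to reveal one of about $1/\tau^2$ orthogonal statistics of the data.

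## 7 Conclusion

One private multiparty computation serves all convex losses and all norm bounds at the minimax rate for a single loss, up to logarithmic factors. Linear outputs cannot achieve this. Our results are theoretical, and we have not optimized the logarithms or the communication. We do not know whether the faster rate for smooth losses can also be attained for all of them at once.

## Appendix

We use four published inequalities. In the first two, $\|\cdot\|_\kappa$ is the $L_\kappa$ norm and $\kappa\ge2$.

**(F1)** For $\xi$ standard normal, $\|e^{\mu\xi-\mu^2/2}-1\|_\kappa^2\le e^{(\kappa-1)\mu^2}-1$. This is Gaussian hypercontractivity from $L_2$ to $L_\kappa$ [25], applied to $e^{\mu'\xi-\mu'^2/2}-1$ with $\mu'=\mu\sqrt{\kappa-1}$.

**(F2)** Real martingale differences satisfy $\|\sum_eD_e\|_\kappa^2\le(\kappa-1)\sum_e\|D_e\|_\kappa^2$ [26].

**(F3)** Suppose a norm satisfies $\|S+S'\|^2+\|S-S'\|^2\le2\|S\|^2+2\Lambda\|S'\|^2$. Let $D_j$ be martingale differences with $\|D_j\|\le a$ and $\sum_j\mathbf E[\|D_j\|^2\mid\text{past}]\le v$. Then $\Pr[\|\sum_jD_j\|\ge u]\le2\exp(-u^2/(2\Lambda v+2au/3))$ [27, Theorem 3.4].

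**(F4)** $\Pr[\chi^2_k\ge2k+3u]\le e^{-u}$ for $u>0$ [28].

We also need the smoothness of $\Phi$. Let $\Psi(u)=\|u\|_\Lambda^2$. Away from zero, its Hessian is positive semidefinite, and its quadratic form at $v$ is at most

$$2(\Lambda-1)\|u\|_\Lambda^{2-\Lambda}\sum_\theta|u_\theta|^{\Lambda-2}v_\theta^2\le2\Lambda\|v\|_\Lambda^2$$

by Hölder's inequality. Hence

$$|\langle\nabla\Psi(u)-\nabla\Psi(u'),v\rangle|\le2\Lambda\|u-u'\|_\Lambda\|v\|_\Lambda,\tag{5}$$

$$\Phi(S+S')\le\Phi(S)+\langle\nabla\Phi(S),S'\rangle+\Lambda\Phi(S').\tag{6}$$

In particular, (F3) applies to $\|\cdot\|_\Phi$. Since $\Phi$ is a squared norm,

$$|\langle\nabla\Phi(S),S'\rangle|\le2\|S\|_\Phi\|S'\|_\Phi.\tag{7}$$

### Proof of Proposition 3.1

We first construct numbers $\alpha_i,\gamma_i$ such that, for all $|v|\le B$ and both labels,

$$\ell(z_i,y)-\ell(v,y)\le(\bar y-p_i)(\gamma_i+\alpha_iv),\tag{8}$$

and such that

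$$|\alpha_G|\le2L,\qquad|\alpha_{i+1}-\alpha_i|\le2L\omega_i,\qquad|\gamma_G|+\sum_{i<G}|\gamma_{i+1}-\gamma_i|\le22LB.\tag{9}$$

Write $\ell_\pm=\ell(\cdot,\pm1)$ and $m_p=p\ell_++(1-p)\ell_-$.

*Regular losses.* Suppose first that $\ell_\pm$ are differentiable, strictly convex and $L$-Lipschitz on $\mathbb R$, with minimizers in $[-B,B]$. The minimizer $u_i$ of $m_{p_i}$ lies between those of $\ell_+$ and $\ell_-$. On that interval $\ell_+'-\ell_-'$ does not change sign, so $u_i$ is monotone in $i$.

Let $a_i^\pm=\ell_\pm'(u_i)$ and $\alpha_i=a_i^--a_i^+$, so that $|\alpha_i|\le2L$. The condition $p_ia_i^++(1-p_i)a_i^-=0$ gives

$$a_i^+=(p_i-1)\alpha_i,\qquad a_i^-=p_i\alpha_i .$$

By convexity, (8) holds at $u_i$ with $\gamma_i=-\alpha_iu_i$.

The two differences $\Delta^\pm=a_{i+1}^\pm-a_i^\pm$ have the same sign. Substitution gives

$$p_{i+1}\Delta^++(1-p_{i+1})\Delta^-=\alpha_i/G,\qquad p_i\Delta^++(1-p_i)\Delta^-=\alpha_{i+1}/G .$$

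Therefore $|\Delta^+|\le2L/(i+1)$ and $|\Delta^-|\le2L/(G-i)$. It follows that

$$|\alpha_{i+1}-\alpha_i|=|\Delta^--\Delta^+|\le\max\{|\Delta^+|,|\Delta^-|\}\le2L\omega_i .$$

Both sequences $a_i^\pm$ are monotone, so $(\alpha_i)$ has total variation at most $4L$. The total variation of $(u_i)$ is at most $2B$. So the last expression in (9) is at most $2LB+4LB+4LB=10LB$.

*General losses.* Extend $\ell_\pm$ from $[-B,B]$ with slope $-L$ on the left and $L$ on the right. Average over $[z-\nu,z+\nu]$ and add $\nu\sqrt{1+z^2}$. The resulting losses are regular, with constants $L+\nu$ and $B+\nu$.

Let $\nu\to0$ along a sequence on which all $u_i$ and $\alpha_i$ converge. The inequalities above pass to the limit. Averaging (8) over $\bar y\sim\mathrm{Bernoulli}(p_i)$ shows that the limit $u_i$ minimizes $m_{p_i}$ on $[-B,B]$.

It remains to replace $u_i$ by an arbitrary minimizer $z_i$. With $g=\ell_+-\ell_-$ we have $\ell(z,y)=m_p(z)+(\bar y-p)g(z)$. So (8) holds for $z_i$ after adding $g(z_i)-g(u_i)$ to $\gamma_i$.

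Adding the optimality inequalities at $p_i$ and $p_{i+1}$ shows that $g(z_i)$ is nonincreasing in $i$, and likewise $g(u_i)$. The range of $g$ has length at most $4LB$. The correction therefore adds at most $12LB$ to the last expression in (9), which proves (9).

*The risk bound.* Apply Jensen's inequality to (4), and then (8) with $v=w_0^\top x$. With $\bar V_{-1}=0$, this gives

$$\mathbf E\,\ell(f_{\ell,B}(x),y)-\mathbf E\,\ell(w_0^\top x,y)\le\sum_{i=0}^G\big\langle\bar V_i-\bar V_{i-1},(\gamma_i,\alpha_iw_0)\big\rangle .$$

By summation by parts, (9) and Cauchy–Schwarz, the right side is at most

$$22LB\max_\theta|\bar V^0_\theta|+2LB\sum_\theta\omega_\theta\|\bar V^1_\theta\|\le(22+2\Omega)LB\|\bar V\|_\Phi.\qquad\square$$

### Proof of Theorem 4.1

Let the neighboring data sets differ in example $n$. Condition on the coalition's randomness and on the slots of all other examples. These have the same law under both data sets, so it suffices to prove the conditional guarantee.

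The view is now a function of the round-by-round sums of the honest submissions. Their noise has standard deviation $\sigma_0\ge\sigma/\sqrt2$ in each coordinate.

Let $P_0$ be the law of these sums when example $n$ is omitted. Under $P_0$, the sum in round $u$ is a function of the earlier sums plus $\sigma_0g_u$, where the $g_u$ are independent standard Gaussian vectors.

If $t_n=t\le T$, the example shifts the normalized mean by $a_t=\hat R(S_t;x_n,y_n)/\sigma_0$ in each round $u$ with $t\in J_u$. The vector $a_t$ is a function of $g_1,\dots,g_{t-1}$. The likelihood ratio with respect to $P_0$ is therefore

$$X_t=\exp\Big(\sum_{u:\,t\in J_u}\big(\langle a_t,g_u\rangle-\tfrac12\|a_t\|_2^2\big)\Big).$$

Given $g_1,\dots,g_{t-1}$, this has the law of $e^{\mu\xi-\mu^2/2}$, where

$$\mu^2\le\Lambda\cdot2\Lambda/\sigma_0^2\le(8\kappa)^{-2}.$$

Its conditional mean is one, and (F1) gives $\|X_t-1\|_\kappa^2\le2(\kappa-1)/(8\kappa)^2$.

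Let $D_e$ be the average of $X_t-1$ over epoch $e$. Windows do not cross epochs, so the $D_e$ are martingale differences. They obey the same moment bound by the triangle inequality.

Averaging over the secret slot, the true law $P$ has density $1+W$ with respect to $P_0$, where $W=\frac1{2M}\sum_eD_e$. By (F2),

$$\|W\|_\kappa\le\frac1{8\sqrt{2M}}\le\frac\epsilon{11}.$$

The same holds for the neighboring law $P'$, with density $1+W'$. Using $e^\epsilon\ge1+\epsilon$ and $(u-1)_+\le u^\kappa$ for $u\ge0$, every event $E$ satisfies

$$P(E)-e^\epsilon P'(E)\le\mathbf E_{P_0}\big(|W|+e|W'|-\epsilon\big)_+\le\epsilon\Big(\frac{1+e}{11}\Big)^\kappa\le e^{-\kappa}\le\delta.\qquad\square$$

### Proof of Theorem 5.1

Fix $k$ and a rank-$k$ projection $\Pi$ attaining the minima in the definition of $\rho$. Let $\Pi$ act on an array by projecting each $S^1_\theta$ and leaving the scalar column unchanged. Put $\Gamma=\Lambda+\ln(1/\delta')$, and note that $M\le T\le2N^2$. We use seven events, each of probability at least $1-\delta'/7$.

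For $t_n\le T$, write $R_n=R(S_{t_n};x_n,y_n)$. Let $\zeta_e$ be $\mathcal P$ applied to the total noise of round $eH$. Then

$$S_t=U_t+Z_t+Y_t,\qquad U_t=\sum_{t_n<t}R_n,\qquad Z_t=\sum_{e:\,eH<t}\zeta_e,$$

where $Y_t$ is the noise from the windows of the current epoch. We track the potential of $A_t=U_t+\Pi Z_t$. The difference $\Xi_t=S_t-A_t$ depends only on the noise.

*Step 1: tail bounds.* Each scalar entry of $\Xi_t$ is a centered Gaussian with variance at most $\Lambda^2\sigma^2$. For fixed $x$, each $x^\top(\Xi_t)^1_\theta$ is a centered Gaussian with variance at most

$$\Lambda^2\sigma^2+M\Lambda\sigma^2\|x-\Pi x\|^2 .$$

The noise is independent of the data and the slots. A union bound over $n$ and $\theta$, together with (5), gives the first event: for all used examples $n$ and all $i$,

$$|\langle\nabla\Phi(S_{t_n})-\nabla\Phi(A_{t_n}),E_i(x_n)\rangle|\le\beta_n:=C\sigma\Gamma^{5/2}\big(1+\sqrt M\|x_n-\Pi x_n\|\big).\tag{10}$$

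By (F4) and a union bound over rows and epochs, the second event is

$$\max_e\Phi(\Pi\zeta_e)\lesssim\sigma^2\Gamma^2(k+1),\qquad\Phi(\Pi Z_{T+1})\lesssim M\sigma^2\Gamma^2(k+1).\tag{11}$$

Let $n_t$ be the number of examples in slot $t$. It is binomial with mean at most $1/2$. Chernoff bounds give the third and fourth events:

$$\max_{t\le T}n_t\lesssim\Gamma,\qquad\sum_n\|x_n-\Pi x_n\|\lesssim Nr_k+\Gamma.\tag{12}$$

*Step 2: growth of the potential.* Let $A_t'=A_t+\sum_{t_n=t}R_n$. Then $A_{t+1}=A_t'+\Pi\zeta_e$ if $t=eH$, and $A_{t+1}=A_t'$ otherwise. Let $\Phi^*$ be the largest value of $\Phi$ among $A_1,A_1',\dots,A_T',A_{T+1}$.

By (7) and (10), the scores of an example in slot $t$ satisfy $|h_i|\le6\|A_t\|_\Phi+\beta_n$. Hence (3), (10) and $G\ge N$ give

$$\langle\nabla\Phi(A_t),R_n\rangle\le2\beta_n+6\sqrt{\Phi^*}/N .$$

By (6),

$$\Phi(A_t')\le\Phi(A_t)+\sum_{t_n=t}\big(2\beta_n+6\sqrt{\Phi^*}/N\big)+9\Lambda n_t^2.\tag{13}$$

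At the end of epoch $e$, (6) gives a further increase of at most $\eta_e+\Lambda\Phi(\Pi\zeta_e)$, where $\eta_e=\langle\nabla\Phi(A'_{eH}),\Pi\zeta_e\rangle$.

The noise $\zeta_e$ is independent of everything that determines $A'_{eH}$. By (7), $\eta_e$ is conditionally a centered Gaussian with variance at most $4v\,\Phi(A'_{eH})$, where

$$v=\mathbf E\,\Phi(\Pi\zeta_e)\lesssim\sigma^2\Lambda^2(k+1).$$

With $s=1/(8Mv)$, the process $\exp\big(\sum_{e\le j}(s\eta_e-2s^2v\,\Phi(A'_{eH}))\big)$ is therefore a supermartingale. The maximal inequality gives the fifth event: for all $j\le M$,

$$\sum_{e\le j}\eta_e\le\Phi^*/4+8Mv\ln(7/\delta').\tag{14}$$

Now sum the increments from $A_1=0$ up to the state attaining $\Phi^*$. Use (11)–(14) and $6\sqrt{\Phi^*}\le\Phi^*/4+36$, and move the terms in $\Phi^*$ to the left. This yields

$$\Phi^*\lesssim\sum_n\beta_n+\Gamma^2N+M\sigma^2\Gamma^3(k+1)\lesssim\sigma^2\Gamma^4\Big(N+\frac{Nr_k}\epsilon+\frac{k+1}{\epsilon^2}\Big).$$

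Since $U_{T+1}=A_{T+1}-\Pi Z_{T+1}$, (11) gives

$$\|U_{T+1}\|_\Phi\lesssim\sigma\Gamma^2N\rho.\tag{15}$$

*Step 3: from the sample to the population.* Reveal all the noise at the start. Then go through the pairs $(t,n)$ with $t\le T$ in lexicographic order, revealing whether $t_n=t$ and, if so, example $n$. The state $S_t$ is known before round $t$ begins.

Given the past, an unused example takes slot $t$ with probability $q_t=1/(2T-t+1)\le1/T$, and it has law $\mathcal Q$. So

$$D_{t,n}=\mathbf 1\{t_n=t\}R_n-q_t\mathbf 1\{t_n\ge t\}V(S_t)$$

are martingale differences. They have norm at most $6$ and conditional second moment at most $36/T$. By (F3), the sixth event is

$$\Big\|\sum_{t,n}D_{t,n}\Big\|_\Phi\lesssim\Gamma\sqrt N .$$

The count $m_t=\#\{n:t_n\ge t\}$ is binomial, with $q_t\mathbf Em_t=N/(2T)$. By Hoeffding's inequality and a union bound, the seventh event is

$$|q_tm_t-N/(2T)|\lesssim\sqrt{N\Gamma}/T\quad\text{for all }t\le T .$$

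Since $\|V(S_t)\|_\Phi\le3$, the last two events give $\|U_{T+1}-\frac N2\bar V\|_\Phi\lesssim\Gamma\sqrt N$. Together with (15),

$$\|\bar V\|_\Phi\lesssim\sigma\Gamma^2\rho\lesssim\log(1/\delta)\,\Gamma^3\rho.\qquad\square$$

### Proof of Theorem 6.1

We give one loss for each term. The theorem follows by using the loss for the larger term.

For the first term, take the hinge loss, $x=e_1$, and $\Pr[y=v]=\frac12+\tau$ for an unknown sign $v$. The vector $ve_1$ has risk $1-2\tau$, while any $f$ with $vf(e_1)\le0$ has risk at least $1$. The learner therefore identifies $v$ with probability $3/4$. Determining the sign of a coin's bias $\pm\tau$ in this way takes $N\gtrsim1/\tau^2$ tosses.

For the second term, let

$$k=\min\{d,\lfloor(9\tau)^{-2}\rfloor\},\qquad q=9\tau\sqrt k\le1,\qquad\phi(z)=(k^{-1/2}-z)_+ .$$

Draw $v$ uniformly from $\{\pm1\}^k$. With probability $q$, an example is $(e_j,v_j)$ with $j$ uniform. Otherwise $x=0$ and $y$ is uniform.

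The vector $v/\sqrt k$ has zero loss on each $e_j$. At $x=0$ no prediction improves on zero, by Jensen's inequality. If $v_jf(e_j)\le0$ for a fraction $\alpha$ of the indices, the excess risk is therefore at least $\alpha q/\sqrt k=9\alpha\tau$. The guarantee implies $\mathbf E\alpha\le\frac34\cdot\frac19+\frac14=\frac13$.

Outputs on neighboring data sets are within total variation distance $\epsilon+\delta\le2\epsilon$. Flipping $v_j$ changes $Nq/k$ examples in expectation, so it changes the law of the output by at most $2\epsilon Nq/k$. Hence $\mathbf E\alpha\ge\frac12(1-2\epsilon Nq/k)$. It follows that $N\ge\sqrt k/(54\tau\epsilon)$. $\square$

### Proof of Theorem 6.2

*Parameters.* For an integer $m\ge2$, put $F=2^{m-1}$, $a=1/(6m^2)$ and $b=a/(200m^2)$. Choose the largest $m$ with

$$\frac b{192m^2\sqrt F}\ge20\tau.\tag{16}$$

Then $m\le2\log_2(1/\tau)$ and $\tau^{-2}\log^{-12}(1/\tau)\lesssim F\le\tau^{-2}$.

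Let $k=\min\{F,d-m\}$ and $r=1/(2\sqrt k)$. We use $m+k$ coordinates and write $w=(w_1,\dots,w_m,w')$ with $w'\in\mathbb R^k$. The indices $s,u$ range over the $F$ bit strings with positions $2,\dots,m$.

*The losses.* For a string $s$, let $c_1=a$ and $c_j=a(2j+s_j)$ for $j\ge2$. This sequence is strictly increasing. Define

$$4\psi_s(z)=z+(z-br)_++\frac1{m^2}\sum_{i=1}^{m^2}\big(z-b(2i-\tfrac32)\big)_++\frac1m\sum_{j=1}^m\big(z-\tfrac{c_j}4\big)_+ .$$

Then $\phi_s(z)=\psi_s(-z)$ is convex, decreasing and 1-Lipschitz. All labels will be $-1$, so the risk of $w$ is $\mathcal L_s(w)=\mathbf E\psi_s(w^\top x)$.

*The distribution.* Draw independent vectors $\mu_u$ uniformly from $[-1,1]^k$. Given these, an example has one of three types, each with probability $1/3$.

1. $x=e_j/4$ or $x=-(3+\frac{j-1/2}m)e_j/4$, with $j\le m$. The $2m$ choices are equally likely.
2. $x=\pm b\,e_{m+l}$, with $l\le k$. The $2k$ choices are equally likely.
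3. Draw $u$ uniformly, and draw $\nu=1,2,3$ with probabilities $\frac14,\frac12,\frac14$. Draw $\xi\in\{\pm1\}^k$ with independent coordinates and mean $\mu_u$. Set
$$x=\Big(\frac ba\Big(\nu e_1+\sum_{j\ge2}u_je_j\Big),\ \frac{(-1)^{\nu+1}b}{2\sqrt k}\,\xi\Big).$$

All these points lie in the unit ball. Write

$$\hat\mu_s=F^{-1/2}\sum_u(-1)^{s\cdot u}\mu_u$$

for the Hadamard transform, which is symmetric and orthogonal.

*What a good classifier reveals.* Fix $s$. We compare $\mathcal L_s(w)$ with its value at $w^\circ=(c_1,\dots,c_m,0)$, one type at a time.

For type 1, the sum of the two losses for coordinate $j$ has left and right derivatives $\mp1/(32m)$ at $w_j=c_j$. By convexity, this type contributes at least $\sum_j|w_j-c_j|/(192m^2)$ to $\mathcal L_s(w)-\mathcal L_s(w^\circ)$.

Type 2 contributes at least $\frac b{24k}\sum_l(|w_l'|-r)_+$. It contributes exactly zero if $\|w'\|_\infty\le r$.

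For type 3, we have $w^{\circ\top}x=b\,i$ for the integer

$$i=\nu+\sum_{j\ge2}(2j+s_j)u_j\in[1,2m^2].$$

Within distance $b/4$ of $b\,i$, the function $\psi_s$ is affine with slope $\frac14(2+\lceil i/2\rceil/m^2)$. The second difference of $\lceil i/2\rceil$ over $\nu=1,2,3$ equals $(-1)^{s\cdot u}$. So the contribution of type 3 has gradient

$$g_s=\frac{b\,\hat\mu_s}{96m^2\sqrt{Fk}}$$

with respect to $w'$ at $w^\circ$. Its derivative in each $w_j$ is at most $b/a=1/(200m^2)$ in absolute value, which type 1 outweighs.

Bounding type 3 below by its tangent plane, we obtain for every $w$

$$\mathcal L_s(w)-\mathcal L_s(w^\circ)\ge\langle g_s,w'\rangle+\frac b{24k}\sum_l(|w_l'|-r)_+ .\tag{17}$$

The comparator $w_0=(c_1,\dots,c_m,-r\,\mathrm{sign}(g_s))$ has norm at most one. It keeps every example of type 3 in its affine region, so

$$\mathcal L_s(w_0)=\mathcal L_s(w^\circ)-r\|g_s\|_1 .$$

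For the output $w=w_{\phi_s}$, let $f_s$ be $-w'/r$ clipped coordinatewise to $[-1,1]$. Call $\mu$ *good for $s$* if $\|\hat\mu_s\|_\infty\le4m^2$. In that case $\|g_s\|_\infty\le b/(24k)$, so the right side of (17) is at least $-r\langle g_s,f_s\rangle$. By (16), excess risk at most $\tau$ then forces

$$\langle f_s,\hat\mu_s\rangle\ge\|\hat\mu_s\|_1-k/20 .$$

In every case $\langle f_s,\hat\mu_s\rangle\ge-\|\hat\mu_s\|_1$.

By Hoeffding's inequality, $\mu$ fails to be good with probability at most $2ke^{-8m^4}\le10^{-4}$. Each coordinate of $\hat\mu_s$ has second moment $1/3$ and fourth moment at most $1/3$. By Hölder's inequality its mean absolute value is at least $1/3$. Using the success probability $3/4$, and Cauchy–Schwarz on the event that $\mu$ is not good,

$$\mathbf E\langle f_s,\hat\mu_s\rangle\ge\frac12\cdot\frac k3-\frac k{20}-\frac32\cdot\frac{10^{-2}k}{\sqrt3}\ge\frac k{10}.\tag{18}$$

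*Fingerprinting.* Let $(\hat f_u)$ be the Hadamard transform of $(f_s)$. Then $\sum_u\|\hat f_u\|^2\le Fk$, and (18) gives

$$\mathbf E\sum_u\langle\hat f_u,\mu_u\rangle\ge Fk/10 .$$

Set $X_n=\langle\hat f_{u_n},\xi_n-\mu_{u_n}\rangle$ if example $n$ has type 3, and $X_n=0$ otherwise.

Fix $u$ and $l$, and let $\pi(t)=\mathbf E[\hat f_{u,l}\mid\mu_{u,l}=t]$. Differentiating the likelihood of the sample gives

$$(1-t^2)\pi'(t)=\mathbf E\Big[\hat f_{u,l}\sum_n(\xi_{n,l}-t)\,\Big|\,\mu_{u,l}=t\Big],$$

where the sum runs over the examples of type 3 with $u_n=u$. Integrating by parts over $t\in[-1,1]$ and summing over $u$ and $l$,

$$\sum_n\mathbf EX_n=2\,\mathbf E\sum_u\langle\hat f_u,\mu_u\rangle\ge Fk/5.\tag{19}$$

Define $X_n'$ like $X_n$, but run the algorithm with example $n$ replaced by a fresh draw from the same distribution. Given $\mu$, the output is then independent of example $n$. Hence $\mathbf EX_n'=0$ and $\mathbf E(X_n')^2\le k$.

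Both $X_n$ and $X_n'$ are bounded by $2k\sqrt F$ in absolute value. Applying privacy to the tails of their positive and negative parts gives

$$\mathbf EX_n\le\sinh(\epsilon)\,\mathbf E|X_n'|+4\delta k\sqrt F\le6\epsilon\sqrt k,$$

because $\delta\sqrt{kF}\le\delta F\le\epsilon$. With (19), we conclude that $N\ge F\sqrt k/(30\epsilon)$. The theorem follows from $k\ge\min\{F,d/2\}$ and the lower bound on $F$. $\square$
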